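\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{oracle}{Oracle}
\newtheorem{rem}{Remark}

\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Hard Target Updates:\\ A Smoothed Analysis of Target Q-learning with a Generative Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a generative oracle, Q-learning and target Q-learning both need about $H^4/\eps^2$ samples per state-action pair in the worst case, where $H=1/(1-\gamma)$. This has been read as saying that a target network costs nothing. We show that the two algorithms separate once ties between actions are broken at random. Each reward receives an independent Gaussian perturbation of size $\rho$, and each entry of $Q^\star$ must be estimated with expected error at most $\eps$. For every transition kernel, target Q-learning then needs only $\tO(H^3\eps^{-2}\min\{H,1+\sqrt{H\eps/\rho}\})$ samples per pair. This is tight for every schedule of hard target updates, even with iterate averaging. The lower bound holds on \emph{gradual} kernels, where one step changes any value function by $O(1)$ on average. On this class, the tight complexity of vanilla Q-learning is $\widetilde\Theta(H^3\eps^{-2}\min\{H,1+\eps/\rho\})$. Thus, at $\rho=\eps$, Q-learning attains the minimax rate $H^3/\eps^2$ without variance reduction, while hard targets need $H^{7/2}/\eps^2$. Refreshing the target only halfway removes the loss.
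\end{abstract}

\section{Introduction}

The target network of DQN \citep{mnih2015} is a copy of the Q-function that supplies the bootstrap values and is overwritten periodically. Its effect on sample complexity has been studied most closely in the tabular case \citep{lee2020,li2022note,weissmann2026,wille2026}. Let $H=1/(1-\gamma)$ be the effective horizon. \citet{li2022note} proved that their sequential target Q-learning (SeqTQ-learning) reaches accuracy $\eps$ with $\tO(H^4/\eps^2)$ samples per state-action pair. This equals the sharp rate of vanilla Q-learning \citep{li2024q}, so they concluded that the target costs nothing. Both rates exceed the minimax rate $H^3/\eps^2$ \citep{azar2013}, which variance-reduced methods attain \citep{sidford2018,wainwright2019}. \citet{chen2026} give a recent account.

That comparison concerns the worst case, and the hard instance of \citet{li2024q} has two exactly tied actions. We ask whether the conclusion survives on typical instances. Following the smoothed analysis of \citet{spielman2004}, we let an adversary choose the MDP and then perturb each reward by an independent $\mathcal N(0,\rho^2)$ variable. The algorithm must estimate the optimal Q-function of the perturbed MDP. The closest results we know assume a gap between actions or a related Lipschitz condition. They give optimal leading terms for variance-reduced \citep{khamaru2021} and averaged \citep{li2023pr} Q-learning. After perturbation, however, the smallest gap can be of order $\rho/|\gS|$, so many near ties remain. Our bounds per pair depend on $|\gS|$ only logarithmically.

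First, we determine the smoothed complexity of SeqTQ-learning. When $\rho=\eps$, it is $\widetilde\Theta(H^{7/2}/\eps^2)$. The upper bound holds for every transition kernel, and it also covers vanilla Q-learning. The lower bound holds for arbitrary target periods and arbitrary averaging of the iterates.

Second, we prove that vanilla Q-learning does better on the class of gradual kernels (Definition~\ref{def:gradual}). It is minimax optimal there, up to logarithms, whenever $\eps\le\rho$. This class contains the instance of \citet{li2024q} and the instance behind our lower bound. Hard target updates therefore cost a factor $\sqrt H$ that worst-case analysis does not detect.

Finally, we locate the source of the loss. The target may stay frozen for long periods, provided that each refresh moves it only halfway to the newly fitted values. Table~\ref{tab:summary} lists the rates for all $\rho$.

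\begin{table}[t]
\caption{Samples per state-action pair, in units of $H^3/\eps^2$ and up to logarithmic factors. ``Gradual'' means $\ell$-gradual for a constant $\ell\ge3$.}
\label{tab:summary}
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
Algorithm/Lower Bound & Rewards & Kernels & Samples\\ \hline
Q-learning \citep{li2024q} & worst case & all & $\Theta(H)$\\
SeqTQ-learning \citep{li2022note} & worst case & all & $O(H)$\\ \hline
Both algorithms (Theorem~\ref{thm:upper}) & smoothed & all & $O(\min\{H,1+\sqrt{H\eps/\rho}\})$\\
Hard targets, any periods (Theorem~\ref{thm:hard}) & smoothed & gradual & $\Omega(\min\{H,1+\sqrt{H\eps/\rho}\})$\\
Q-learning, damped targets (Theorems~\ref{thm:damped}, \ref{thm:lower}) & smoothed & gradual & $\Theta(\min\{H,1+\eps/\rho\})$\\ \hline
Any estimator (Theorem~\ref{thm:lower}) & smoothed & gradual & $\Omega(1)$
\end{tabular}
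\end{table}

\section{Preliminary}

We consider an MDP with finite state space $\gS$, finite action space $\gA$, transition kernel $P$, known reward $r$, and discount factor $\gamma\in[1/2,1)$. We assume $|\gA|\ge2$ and write $x=(s,a)$ for a pair. For a table $Q$, let $V(s)=\max_aQ(s,a)$ and $PV(x)=\sum_{s'}P(s'|x)V(s')$. The Bellman operator is $\gT Q=r+\gamma PV$, and its fixed point is $Q^\star$. The value function of a stationary, possibly randomized, policy $\pi$ under a reward $f$ is $V^\pi_f$.

The analysis uses entropy-regularized values \citep[see][]{geist2019}, although the algorithms do not. For a temperature $\tau>0$, they are defined by
\[
Q_\tau=r+\gamma PV_\tau,\qquad V_\tau(s)=\tau\log\sum_ae^{Q_\tau(s,a)/\tau},\qquad \pi_\tau(a|s)=e^{(Q_\tau(s,a)-V_\tau(s))/\tau}.
\]
The soft maximum exceeds the maximum by at most $\tau\log|\gA|$, so
\begin{equation}\label{eq:softgap}
0\le Q_\tau-Q^\star\le H\tau\log|\gA|.
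\end{equation}

\begin{defn}[Smoothed Accuracy]
Fix a kernel $P$, a base reward $\bar r\in[0,1]^{\gS\times\gA}$, and $\rho,\eps\in(0,1]$. The reward is $r=\bar r+\rho g$, where $g$ is a standard Gaussian vector drawn once, before learning. An estimate $\widehat Q$ is \emph{$\eps$-accurate} if
\[
\max_x\ \E\,|\widehat Q(x)-Q^\star(x)|\le\eps .
\]
Here $Q^\star$ is the optimal Q-function for $r$, and the expectation is over $g$ and the samples.
\end{defn}

\begin{defn}[Gradual Kernel]\label{def:gradual}
Let $\ell\ge1$. The kernel $P$ is \emph{$\ell$-gradual} if, for every stationary policy $\pi$, every $f\in[0,1]^{\gS\times\gA}$ and every pair $(s,a)$,
\[
\E_{s'\sim P(\cdot|s,a)}\,|V_f^\pi(s')-V_f^\pi(s)|\le\ell .
\]
\end{defn}

Every kernel is $H$-gradual. A kernel is $\ell$-gradual if each action leaves its state with probability at most $\ell/H$. This covers fine discretizations of continuous-time MDPs, and the instance of \citet{li2024q} with $\ell=1$. It is also $\ell$-gradual if all value functions have span at most $\ell$, as under uniform mixing. The condition is related to the recoverability assumption in imitation learning \citep{ross2011}.

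Throughout, $c$ and $C$ denote positive absolute constants whose values may change. We set $\iota=\log(|\gS||\gA|H/\eps)$, and $\tO$ hides powers of $\iota$.

\section{Algorithms and Main Results}

\begin{oracle}[Generative Oracle]
A query at $(s,a)$ returns a draw from $P(\cdot|s,a)$, independent of all other draws and of $g$.
\end{oracle}

Algorithm~\ref{alg} is the SeqTQ-learning of \citet{li2022note}, with an offset $m\ge0$ in the step-size. It uses $N=KT$ samples per pair. Summing the inner loop gives
\begin{equation}\label{eq:update}
Q_{k+1}(x)=(1-\lambda)Q_k(x)+\alpha\sum_{t=0}^{T-1}\big[r(x)+\gamma V_k(s'_{k,t}(x))\big],
\qquad \alpha=\frac1{T+m},\quad \lambda=\alpha T .
\end{equation}
Thus $\alpha$ is the weight of one sample, and $\lambda$ is the fraction of the target that a refresh replaces. We distinguish two regimes.
\begin{itemize}
\item The target is \emph{hard} if $m\le1$. \citet{li2022note} use $m=1$, and $m=0$ gives phased Q-learning \citep{kearns1999}.
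\item The target is \emph{damped} if $m\ge T$, that is, $\lambda\le1/2$. The case $T=1$ is vanilla Q-learning with constant step-size $\alpha$. The case $m=T$ is a periodic soft update \citep{lillicrap2016} with gain $1/2$.
\end{itemize}

\begin{algorithm}[t]
\caption{SeqTQ-learning with step-size offset $m$}\label{alg}
\begin{algorithmic}[1]
\Require number of refreshes $K$, period $T$, offset $m$, and $Q_0$ (equal to $0$ in all theorems).
\For{$k=0,\dots,K-1$}
\State $Q\gets Q_k$.
\For{$t=0,\dots,T-1$ and every pair $x$}
\State draw $s'=s'_{k,t}(x)$ from the oracle.
\State $Q(x)\gets Q(x)+\frac1{t+1+m}\big(r(x)+\gamma\max_{a'}Q_k(s',a')-Q(x)\big)$.
\EndFor
\State $Q_{k+1}\gets Q$.
\EndFor
\Ensure $Q_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Target Q-learning with Hard Targets}

We start with a bound for a fixed MDP. It shows that the overestimation is at most the effect of entropy regularization plus a variance term, at any admissible temperature.

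\begin{lem}[Instance-Dependent Error]\label{lem:instance}
Fix a reward with entries in $[0,1]$ and a $Q_0$ with entries in $[0,H]$. If $\alpha\le1/64$ and $32\alpha H\le\tau\le1/\log|\gA|$, then for every pair $x$,
\[
\E|Q_K(x)-Q^\star(x)|\le Q_\tau(x)-Q^\star(x)+\frac{4\alpha H^2}{\tau}+4H\sqrt\alpha+3He^{-\alpha N/H}.
\]
\end{lem}

The proof propagates cumulant generating functions through the Bellman recursion. \citet{odonoghue2021} used this device for posterior uncertainty, and we apply it to the iterates. Together with \eqref{eq:softgap}, Lemma~\ref{lem:instance} gives the known rate $H^4/\eps^2$. Under perturbation, the bound \eqref{eq:softgap} improves from linear to quadratic in $\tau$.

\begin{lem}[Smoothed Regularization Gap]\label{lem:smooth}
Let $r=\bar r+\rho g$ for any fixed real vector $\bar r$. For every kernel, every $\tau>0$ and every pair $x$,
\[
\E[Q_\tau(x)-Q^\star(x)]\le\frac{H\tau^2}{\rho}\Big(1+2\sqrt{2\log(|\gS||\gA|)}\,\log\big(|\gA|\max\{1,\rho/\tau\}\big)\Big).
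\]
\end{lem}

It would not suffice to show that near ties are rare, because the regularized policy seeks them out. We instead bound the trace of the Hessian of $Q_\tau(x)$ in $r$ by Gaussian integration by parts, as \citet{abernethy2014} do for perturbed-leader algorithms. We then show that this trace controls the entropy of $\pi_\tau$.

\begin{thm}[Smoothed Sample Complexity of Algorithm~\ref{alg}]\label{thm:upper}
There is an integer
\[
n=\tO\Big(\frac{H^2}{\eps^2}\min\Big\{H,\ 1+\sqrt{H\eps/\rho}\Big\}\Big),
\]
not depending on $P$ or $\bar r$, with the following property. If $T+m=n$ and $K=\lceil C\iota Hn/T\rceil$, then $Q_K$ is $\eps$-accurate for every kernel and every base reward. The total number of samples is
\[
KT|\gS||\gA|=\tO\Big(\frac{|\gS||\gA|H^3}{\eps^2}\min\Big\{H,\ 1+\sqrt{H\eps/\rho}\Big\}\Big).
\]
\end{thm}

For hard targets this rate cannot be improved. The next result allows the period to vary, as in the schedules of \citet{weissmann2026}. Let $\mathcal M_H$ be the set of instances $(P,\bar r)$ with two actions, at most $2\lceil H\rceil+2$ states, and a $3$-gradual kernel.

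\begin{thm}[Lower Bound for Hard Targets]\label{thm:hard}
Let $H\ge C$ and $\rho\le1/400$. Run Algorithm~\ref{alg} with any deterministic periods $T_1,\dots,T_K\ge1$ and offsets $m_1,\dots,m_K\in[0,1]$. Output any fixed convex combination of $Q_0,\dots,Q_K$. If the output is $\eps$-accurate on every instance in $\mathcal M_H$, then
\[
N=\sum_kT_k\ \ge\ \frac{c}{\log H}\cdot\frac{H^3}{\eps^2}\min\Big\{H,\ 1+\sqrt{H\eps/\rho}\Big\}.
\]
\end{thm}

\begin{rem}
The mechanism is as follows. With a hard target, each transition along a path is evaluated in its own outer iteration. A detour of one step moves \emph{all} later transitions to other outer iterations, which have independent samples. Two routes that merge at once thus carry independent errors for a long time.

Our instance offers such a detour at every stage. Among $b$ stages, some detour changes the true value by only about $\rho/b$. The sampling error over the next $b$ stages is about $\sqrt{bH/T}$. When the second quantity exceeds the first, the maximum selects the luckier route, and it does so $H/b$ times. Equating the total gain with $\eps$ gives $T\asymp H^{5/2}\rho^{-1/2}\eps^{-3/2}$.
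\end{rem}

\subsection{Q-learning and Damped Targets}

Damping spreads the evaluation of each transition over several outer iterations. A short detour then changes the downstream error only slightly. On gradual kernels, this removes the term $\alpha H^2/\tau$ from Lemma~\ref{lem:instance}.

\begin{lem}[Refined Error with a Damped Target]\label{lem:damped}
Fix an $\ell$-gradual kernel, a reward with entries in $[0,1]$, and a $Q_0$ with entries in $[0,H]$. Let $\zeta=2\log(8|\gS||\gA|HN)$. Suppose that $\lambda\le1/2$, $\alpha\le1/(32H^2\zeta)$ and $\alpha N\ge2H\log H$. Then, with $\tau=C\zeta\sqrt{\ell^3\alpha H}$, every pair $x$ satisfies
\[
\E|Q_K(x)-Q^\star(x)|\le Q_\tau(x)-Q^\star(x)+5H\sqrt\alpha+4He^{-\alpha N/(2H)}.
\]
\end{lem}

\begin{thm}[Smoothed Sample Complexity with a Damped Target]\label{thm:damped}
For each $\ell\ge1$ there is an integer
\[
n=\tO\Big(\frac{H^2}{\eps^2}\min\Big\{H,\ 1+\frac{\ell^3\eps}\rho\Big\}\Big),
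\]
not depending on $P$ or $\bar r$, with the following property. If $T+m=n$, $m\ge T$ and $K=\lceil C\iota Hn/T\rceil$, then $Q_K$ is $\eps$-accurate for every $\ell$-gradual kernel and every base reward. The total number of samples is
\[
KT|\gS||\gA|=\tO\Big(\frac{|\gS||\gA|H^3}{\eps^2}\min\Big\{H,\ 1+\frac{\ell^3\eps}\rho\Big\}\Big).
\]
\end{thm}

For constant $\ell\ge3$, this rate is also tight.

\begin{thm}[Matching Lower Bounds]\label{thm:lower}
Let $H\ge C$ and $\rho\le1/400$.
\begin{enumerate}
\item[(a)] Any estimator that uses $N$ samples per pair and is $\eps$-accurate on $\mathcal M_H$ has $N\ge cH^3/\eps^2$.
\item[(b)] If Algorithm~\ref{alg}, with any $K$, $T$ and $m$, is $\eps$-accurate on $\mathcal M_H$, then $KT\ge cH^3\eps^{-2}\min\{H,1+\eps/\rho\}$.
\end{enumerate}
\end{thm}

Part (a) adapts the two-point argument of \citet{azar2013}. Part (b) adapts the tied instance of \citet{li2024q}.

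\begin{rem}
Take $\rho=\eps$. On $\mathcal M_H$, hard targets need $\widetilde\Theta(H^{7/2}/\eps^2)$ samples per pair. The last iterate of vanilla Q-learning needs $\widetilde\Theta(H^3/\eps^2)$, which is optimal among all estimators. The choice $m=T$ (up to rounding) has the same optimal rate with only $\tO(H)$ refreshes. For arbitrary kernels, Theorem~\ref{thm:upper} shows that both algorithms attain the minimax rate once $\eps\le\rho/H$.
\end{rem}

\begin{rem}
The gain over $H^4/\eps^2$ is not due to the entrywise criterion alone: for $\rho\le\eps/H$, Theorem~\ref{thm:lower}(b) gives back $H^4/\eps^2$. The criterion is nevertheless needed. Among many disjoint copies of a state with two equal actions, some copy stays almost tied after perturbation, and the sup norm would measure that copy.
\end{rem}

\section{Conclusion}

We determined the smoothed sample complexity of target Q-learning over all kernels, and that of Q-learning over gradual kernels. The two algorithms have the same worst case. After the rewards are perturbed, hard target updates can cost an extra factor $\sqrt H$, which damping removes. We did not determine the smoothed complexity of Q-learning over all kernels. At $\rho=\eps$, our results place its horizon exponent between $3$ and $7/2$.

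\appendix

\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:instance}}

Let $h_k=H(1-\lambda/H)^k$, so that $h_K\le He^{-\alpha N/H}$.

\begin{prop}[Exponential Moments]\label{prop:mgf}
Fix a reward with entries in $[0,1]$ and a $Q_0$ with entries in $[0,H]$. If $\tau\ge32\alpha H$, then for all $k$ and $x$,
\begin{equation}\label{eq:mgflow}
\log\E\exp\Big(\frac2\tau\big(Q^\star(x)-Q_k(x)-h_k\big)\Big)\le\frac{8\alpha H^2}{\tau^2}.
\end{equation}
If also $\tau\log|\gA|\le1$, then
\begin{equation}\label{eq:mgfup}
\log\E\exp\Big(\frac2\tau\big(Q_k(x)-Q_\tau(x)-h_k\big)\Big)\le\frac{8\alpha H^2}{\tau^2}.
\end{equation}
\end{prop}

\begin{proof}
For \eqref{eq:mgflow}, put $\theta=-2/\tau$ and $(\bar Q,\bar V)=(Q^\star,V^\star)$. For \eqref{eq:mgfup}, put $\theta=2/\tau$ and $(\bar Q,\bar V)=(Q_\tau,V_\tau)$. In both cases $\bar Q=r+\gamma P\bar V$, and all entries lie in $[0,2H]$. Define
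\[
\Lambda_k(x)=\log\E e^{\theta Q_k(x)},\qquad \Lambda_k(s)=\log\E e^{\theta V_k(s)}.
\]
By H\"older's inequality, $\log\E e^{\sum_iw_iX_i}\le\sum_iw_i\log\E e^{X_i}$ for nonnegative weights with sum at most one. Apply this to \eqref{eq:update} conditionally on the new samples, which are independent of $Q_k$. Then average over these $T$ independent samples and use $\log\E e^{\gamma X}\le\gamma\log\E e^X$. We obtain
\begin{equation}\label{eq:cgf}
\Lambda_{k+1}(x)\le(1-\lambda)\Lambda_k(x)+\lambda\theta r(x)+\gamma T\log\sum_{s'}P(s'|x)e^{\alpha\Lambda_k(s')}.
\end{equation}

Let $\varphi(y)=\theta y+2\alpha\theta^2(H^2-y^2)$. On $[0,2H]$ it has three properties.
\begin{enumerate}
\item[(i)] $|\varphi'(y)-\theta|\le8\alpha\theta^2H\le|\theta|/2$.
\item[(ii)] $e^{\alpha\varphi}$ is concave, because $\varphi''+\alpha(\varphi')^2\le-4\alpha\theta^2+\frac94\alpha\theta^2<0$.
\item[(iii)] $\theta r+\gamma\varphi(y)\le\varphi(r+\gamma y)$ for $r\in[0,1]$, because convexity of the square gives $(r+\gamma y)^2\le(1-\gamma)H^2+\gamma y^2$.
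\end{enumerate}
We prove by induction that $\Lambda_k(x)\le\varphi(\bar Q(x))+|\theta|h_k$. This implies both claims.

Consider $k=0$. If $\theta>0$, then $\varphi(\bar Q)\ge\varphi(0)\ge0$ and $Q_0\le H$. If $\theta<0$, then $\varphi(Q^\star)\ge-|\theta|H$ and $\theta Q_0\le0$. So the bound holds.

Assume it at $k$. We first check that $\Lambda_k(s)\le\varphi(\bar V(s))+|\theta|h_k$. If $\theta<0$, this follows from $V_k(s)\ge Q_k(s,a^\star)$ for an optimal action $a^\star$. If $\theta>0$, then (i) gives $\varphi'\ge1/\tau$. Hence $e^{\varphi(Q_\tau(s,a))}\le\pi_\tau(a|s)e^{\varphi(V_\tau(s))}$, and the claim follows from $e^{\theta V_k(s)}\le\sum_ae^{\theta Q_k(s,a)}$. Now \eqref{eq:cgf}, Jensen's inequality with (ii), and (iii) yield
\begin{align*}
\Lambda_{k+1}(x)&\le(1-\lambda)\varphi(\bar Q(x))+\lambda\big[\theta r(x)+\gamma\varphi(P\bar V(x))\big]+(1-\lambda+\gamma\lambda)|\theta|h_k\\
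&\le\varphi(\bar Q(x))+|\theta|h_{k+1}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:instance}]
Jensen's inequality and \eqref{eq:mgfup} give $\E Q_K(x)\le Q_\tau(x)+4\alpha H^2/\tau+h_K$. Next, use \eqref{eq:mgflow} at temperature $4H\sqrt\alpha$, which is admissible since $\alpha\le1/64$. For $\sigma>0$ we have $\E Z_+\le\sigma\log(1+\E e^{Z/\sigma})$, and $\log(1+e^{1/2})<1$. Therefore
\begin{equation}\label{eq:negpart}
\E(Q^\star(x)-Q_K(x))_+\le2H\sqrt\alpha+h_K .
\end{equation}
The identity $|z|=z+2(-z)_+$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Write $\pi=\pi_\tau$ and define the matrices
\begin{equation}\label{eq:M}
M(x,(s',a'))=\gamma P(s'|x)\pi(a'|s'),\qquad G=(I-M)^{-1}.
\end{equation}
The rows of $G$ are nonnegative and sum to $H$. Fix $x$, and let $d(s)=\gamma\sum_yG(x,y)P(s|y)$. This is the discounted number of visits to $s$ at positive times, so $\sum_sd(s)\le H$. Since $V_\tau(s)=\sum_a\pi(a|s)Q_\tau(s,a)+\tau\Ent(\pi(\cdot|s))$, and the unregularized value of $\pi$ is at most $Q^\star$,
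\begin{equation}\label{eq:ent}
Q_\tau(x)-Q^\star(x)\le\tau\sum_sd(s)\Ent(\pi(\cdot|s)).
\end{equation}

By the implicit function theorem, $Q_\tau$ is smooth in $r$. Let $\partial_y$ denote the derivative in $r(y)$. Differentiating the regularized Bellman equation once and twice gives
\[
\partial_yQ_\tau(x)=G(x,y),\qquad
\partial_y^2Q_\tau(x)=\frac1\tau\sum_sd(s)\Var_{a\sim\pi(\cdot|s)}\big[G((s,a),y)\big].
\]
Both derivatives are bounded. Gaussian integration by parts thus yields
\begin{equation}\label{eq:trace}
\E\sum_y\partial_y^2Q_\tau(x)=\frac1\rho\,\E\sum_yg(y)G(x,y)\le\frac H\rho\,\E\max_yg(y)\le\frac H\rho\sqrt{2\log(|\gS||\gA|)}.
\end{equation}

We now bound the trace from below. Fix $s$, and let $R_a$ be the discounted number of returns to $s$ after starting at $(s,a)$. Then $G((s,a),(s,b))=\mathbf 1\{a=b\}+R_a\pi(b|s)$. If $a\ne a'$ and $R_a\ge R_{a'}$, then rows $(s,a)$ and $(s,a')$ of $G$ differ by at least one in column $(s,a)$. Put $q(s)=1-\max_a\pi(a|s)$. It follows that
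\begin{align*}
\sum_y\Var_{a\sim\pi(\cdot|s)}\big[G((s,a),y)\big]
&=\frac12\sum_{a\ne a'}\pi(a|s)\pi(a'|s)\,\|G((s,a),\cdot)-G((s,a'),\cdot)\|_2^2\\
&\ge\frac{1-\|\pi(\cdot|s)\|_2^2}2\ge\frac{q(s)}2 .
\end{align*}
With \eqref{eq:trace}, this gives $\E\sum_sd(s)q(s)\le(2H\tau/\rho)\sqrt{2\log(|\gS||\gA|)}$.

Separating the most likely action from the others shows that, for any $\delta\in(0,1]$,
\[
\Ent(\pi(\cdot|s))\le q(s)\log\frac{e|\gA|}{q(s)}\le q(s)\log\frac{|\gA|}\delta+\delta .
\]
Take $\delta=\min\{1,\tau/\rho\}$ and substitute into \eqref{eq:ent}.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first normalize the rewards. Let $a_0=C\sqrt\iota$ and $R=1+2a_0$. We always have $\|Q_K-Q^\star\|_\infty\le2H(1+\|g\|_\infty)$. By the Gaussian tail bound, the event $\|g\|_\infty>a_0$ therefore contributes at most $\eps/2$ to the expected error.

On the complementary event, $r'=(r+a_0)/R$ has entries in $[0,1]$. The tables $(Q_k+a_0H)/R$ are the iterates for the reward $r'$, started from $a_0H/R\in[0,H]$. Moreover, $r'$ is a Gaussian perturbation of size $\rho'=\rho/R$. It suffices to bound the normalized error on this event by $\eps'=\eps/(2R)$ in expectation. Since $Q_\tau-Q^\star\ge0$, its expectation on the event is at most its full expectation.

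Choose
\[
\tau=\frac c\iota\max\Big\{\frac{\eps'}H,\sqrt{\frac{\rho'\eps'}H}\Big\},\qquad
n=\Big\lceil\frac{256H^2}{\eps'\min\{\tau,\eps'\}}\Big\rceil .
\]
Then $\alpha=1/n$ meets the conditions of Lemma~\ref{lem:instance}. The first term in that lemma has expectation at most $\eps'/4$. This follows from \eqref{eq:softgap} if the first entry attains the maximum defining $\tau$, and from Lemma~\ref{lem:smooth} otherwise. The choice of $n$ bounds each of the next two terms by $\eps'/4$. The last term is at most $\eps'/4$ because $\alpha N\ge C\iota H$. Finally, $n$ has the stated order and $KT=O(\iota Hn)$.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We call the outer iteration that produces $Q_k$ \emph{epoch $k$}, and write $\lambda_k=T_k/(T_k+m_k)$. Let $\sum_k\nu_kQ_k$ be the output.

\paragraph{The instance.}
Let $L=\lceil H\rceil$, $p=1/H$ and $\beta=\gamma(1-p)$, so that $1/H\le1-\beta\le2/H$. The states are the \emph{hubs} $0,\dots,L$, the \emph{detours} $1',\dots,L'$, and an absorbing \emph{sink} $\bot$. Each pair $x$ outside the sink moves to $\bot$ with probability $p$. Otherwise it moves to a successor $x^+$, defined as follows.
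\begin{itemize}
\item At hub $i\ge1$, the \emph{short} action has successor $i-1$, and the \emph{long} action has successor $i'$.
\item At detour $i'$, both actions have successor $i-1$.
\item At hub $0$, both actions have successor $0$.
\end{itemize}
The base reward is $1/2$ at the sink and $1$ elsewhere.

This kernel is $3$-gradual. To see this, fix $\pi$ and $f$, and put $W=V^\pi_f-V^\pi_f(\bot)$ and $\tilde f=f-(1-\gamma)V_f^\pi(\bot)$. Outside the sink, $W$ is the $\beta$-discounted value of $\tilde f$ along successors. So $\tilde f$ and $(1-\beta)W$ lie in a common interval of length one. Hence $\tilde f(x)+\beta W(x^+)$ is within one of $W(x^+)$. It follows that $|W(i')-W(i-1)|\le1$, and that $W(i)$ is within two of both these values. The move to the sink contributes at most $pH=1$.

Let $\mathcal X_0$ be the four pairs at $0$ and $\bot$, and define
\[
Y=\frac1H\sum_{x\notin\mathcal X_0}|g(x)|+\sum_{x\in\mathcal X_0}|g(x)|,\qquad\text{so that }\E Y\le12 .
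\]
A trajectory visits each pair outside $\mathcal X_0$ at most once. Thus $\|Q^\star\|_\infty\le H(1+\rho Y)$ and $\E\|Q^\star\|_\infty\le2H$.

\paragraph{Step 1: removing the initialization.}
This step holds for arbitrary offsets. Let $\Gamma_k=\prod_{j\le k}(1-\lambda_j/H)$ and $\Gamma=\sum_k\nu_k\Gamma_k$. On the event $r(\bot,1)\ge r(\bot,2)$, we have $Q^\star(\bot,1)-Q_k(\bot,1)=\Gamma_kHr(\bot,1)$. The expectation of $r(\bot,1)$ on this event is at least $1/4$. Accuracy at $(\bot,1)$ therefore forces
\begin{equation}\label{eq:Gamma}
\Gamma\le4\eps/H .
\end{equation}
Let $Q_k'$ be the iterates computed from the same samples but started at $Q^\star$, and put $D_k=Q_k'-Q^\star$. By Jensen's inequality and induction, $\E[D_k\mid g]\ge0$. Epoch $j$ is a $(1-\lambda_j/H)$-contraction, so $\|Q_k-Q_k'\|_\infty\le\Gamma_k\|Q^\star\|_\infty$. Accuracy and \eqref{eq:Gamma} then give
\begin{equation}\label{eq:biasbudget}
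\sum_k\nu_k\,\E D_k(x)\le9\eps\qquad\text{for every pair }x.
\end{equation}
Also, $\Gamma_k\ge1/4$ for $k\le H$. Hence \eqref{eq:Gamma} implies $\sum_{k>H}\nu_k\ge1/2$ for large $H$.

\paragraph{Step 2: near ties are frequent.}
For a large absolute constant $C_1$, set
\[
z=\max\{1,\sqrt{H\rho/\eps}\},\qquad \delta=\rho/z,\qquad b=\lceil C_1z\log H\rceil,\qquad w=32b .
\]
Then $\delta\le\eps z/H\le\eps w/H$. Call a hub \emph{near-tied} if its two entries of $Q^\star$ differ by at most $\delta$.

Let $U=V^\star-V^\star(\bot)$ and $g^+(s)=\max_ag(s,a)$. For $s\ne\bot$, let $x_0,x_1,\dots$ be the pairs obtained from $s$ by following optimal actions and successors. Put $y(s)=(1-\beta)\sum_j\beta^jg(x_j)$. Then
\[
(1-\beta)U(s)=\tfrac12+\rho\big(y(s)-g^+(\bot)\big),\qquad |y(s)|+|g^+(\bot)|\le2Y .
\]
The event $Y\le48$ has probability at least $3/4$. On it, since $\rho\le1/400$,
\begin{equation}\label{eq:U}
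H/8\le U(s)\le H\qquad\text{for all }s\ne\bot .
\end{equation}
The Bellman equation at $i$ and $i'$ gives
\[
Q^\star(i,\text{short})-Q^\star(i,\text{long})=\rho\big[g(i,\text{short})-g(i,\text{long})-\beta g^+(i')+\beta y(i-1)\big].
\]
Reveal the perturbations in increasing order of $i$. The number $y(i-1)$ is known before the four Gaussians at $i$ and $i'$ are revealed. Suppose $|y(i-1)|\le96$. With constant probability $|g^+(i')|\le1$, and the density of $g(i,\text{short})-g(i,\text{long})$ is bounded below on $[-98,98]$. So hub $i$ is near-tied with conditional probability at least $c/z$.

Consequently, the probability that $Y\le48$ and some $b$ consecutive hubs in $\{1,\dots,L\}$ contain no near-tied hub is at most $L(1-c/z)^b\le1/4$. With probability at least $1/2$, then, \eqref{eq:U} holds and every such run of hubs contains a near-tied one. Fix such a $g$ in Steps 3 and 4.

\paragraph{Step 3: a strategy that exploits the samples.}
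Assume $w\le H/12$, and fix $k>H$. Let $\hat p_j(x)$ be the fraction of the samples at $x$ in epoch $j$ that equal $\bot$. Let $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$. We have $D_0=0$, and $D_j=0$ at the sink. Elsewhere,
\begin{align}
D_j(x)={}&(1-\lambda_j)D_{j-1}(x)+\lambda_j\gamma\,(p-\hat p_j(x))\,U(x^+)\notag\\
&+\lambda_j\gamma\,(1-\hat p_j(x))\max_a\big[D_{j-1}(x^+,a)-\Delta(x^+,a)\big].\label{eq:dp}
\end{align}

This is the dynamic program of the following game. A token starts at $x_\circ=(L,\text{short})$ with weight $\omega=1$. It processes the epochs in the order $k,k-1,\dots,1$. In epoch $j$, an independent coin tells it to move with probability $\lambda_j\ge1/2$, and otherwise to wait. When it moves from $x$, three things happen in turn:
\begin{enumerate}
\item It earns $\omega\gamma(p-\hat p_j(x))U(x^+)$.
\item Its weight $\omega$ is multiplied by $\gamma(1-\hat p_j(x))$.
\item It chooses an action $a$ at $x^+$ and pays $\omega\Delta(x^+,a)$.
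\end{enumerate}
The choices may depend on all the samples and on past coins. By induction on \eqref{eq:dp}, the payoff of any strategy, averaged over the coins, is at most $D_k(x_\circ)$.

Let $J=\lfloor H/(12w)\rfloor\ge H/(24w)$. Split the first $Jw$ epochs that the token processes into $J$ consecutive \emph{windows} of length $w$. The token cannot reach hub $0$ during these epochs. Call a window \emph{cheap} if its periods sum to at most $2N/J$. At least $J/2$ windows are cheap.

The token takes optimal actions, except for at most one \emph{decision} in each cheap window. The decision occurs at the first arrival at a near-tied hub, if this arrival falls in the first $w/4$ epochs of the window. Let $j_1,\dots,j_h$ be the remaining epochs of the window, so $h\ge3w/4$. Let $x_1$ be the short action at that hub, and let $x_2,\dots,x_h$ continue it along successors with optimal actions. Write $\hat p_i=\hat p_{j_i}(x_i)$ and
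\[
Z=\sum_{i=1}^h\Big(\prod_{l\le i}\gamma\lambda_{j_l}\Big)\Big(\prod_{l<i}(1-\hat p_l)\Big)(p-\hat p_i)\,U(x_i^+).
\]
The token takes the short action if $Z>0$, and the long action otherwise.

We now compute the expected payoff. A decision inspects only the variables $\hat p_1,\dots,\hat p_h$ of its own window. An earning that involves an uninspected variable has mean zero, since that variable is independent of the token's position and weight. The token is at $x_i$ in epoch $j_i$ only if it took the short action and has not waited since. Otherwise it lags behind the path $x_1,x_2,\dots$ for the rest of the window. Thus the inspected variables contribute $\omega Z\mathbf 1\{Z>0\}$ after averaging over the later coins, where $\omega$ is the weight at the decision. We have $\E Z=0$, and the decision costs at most $\omega\delta$. Given the epochs already processed, a decision therefore gains at least
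\begin{equation}\label{eq:gain}
\omega\big(\tfrac12\E|Z|-\delta\big).
\end{equation}

From any position, the token reaches a near-tied hub within $2b$ moves. These take at most $4b$ epochs on average. By Markov's inequality, a decision occurs in a given cheap window with probability at least $1/2$.

Given the coins and the earlier windows, the token has at most two possible routes through a window. So the variable $\hat p_j(x)$ that it meets in any epoch has mean at most $2p$. Let $\omega_{\rm end}$ be the weight after all $J$ windows. Then $\E[1-\omega_{\rm end}]\le Jw(1/H+2p)\le1/4$. Weights never increase, so in each cheap window
\begin{equation}\label{eq:weight}
\E\big[\omega\,\mathbf 1\{\text{a decision occurs}\}\big]\ge\tfrac12-\tfrac14=\tfrac14 .
\end{equation}

\paragraph{Step 4: the size of $Z$.}
Let $\bar T\ge\max\{H,4N/(Jw)\}$ be an integer. We claim that, for an absolute constant $c_1>0$,
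\begin{equation}\label{eq:Z}
\E|Z|\ge c_1\min\Big\{1,\sqrt{wH/\bar T}\Big\}.
\end{equation}
Note that $\beta^w\ge5/6$, and that $\lambda_j\ge w/(w+1)$ whenever $T_j\ge w$.

Suppose first that $T_{j_i}<w$ for some $i$, and take the least such $i$. Then $\prod_{l\le i}\lambda_{j_l}\ge1/(2e)$. Conditionally on $\hat p_i$, every term of $Z$ other than the $i$th has mean zero. By \eqref{eq:U},
\[
\E|Z|\ge\E\big|\E[Z\mid\hat p_i]\big|\ge cH\,\E|p-\hat p_i|\ge cHp(1-p)^w\ge c .
\]

Suppose next that all $T_{j_i}\ge w$. Then $\prod_{l\le i}\lambda_{j_l}\ge1/e$ for every $i$. In a cheap window, at least $w/2$ periods are at most $\bar T$. Hence at least $w/4$ indices $i$ have $T_{j_i}\le\bar T$. For each such index, pad the sample to size $\bar T$ with independent draws. Let $\bar p_i$ be the fraction of the padded sample that equals $\bot$. For the other indices, put $\bar p_i=p$. In both cases $\E[\hat p_i\mid\bar p_i]=\bar p_i$.

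Let $\bar Z$ be $Z$ with each $\hat p_i$ replaced by $\bar p_i$. The variable $Z$ is affine in each of the independent variables $\hat p_i$. So $\bar Z=\E[Z\mid\bar p_1,\dots,\bar p_h]$, and $\E|Z|\ge\E|\bar Z|$. Now $\bar Z$ is a martingale sum with at least $w/4$ nonzero increments. Since $\E\prod_{l<i}(1-\bar p_l)^2\ge(1-p)^{2w}$, each of them has second moment at least $cH/\bar T$. The predictable variation is at most $wH/\bar T$. Since $\bar Tp\ge1$, each increment has fourth moment at most $H^4\,\E(\bar p_i-p)^4\le4(H/\bar T)^2$. Lemma~\ref{lem:moment} gives $\E|\bar Z|\ge c\sqrt{wH/\bar T}$. This proves \eqref{eq:Z}.

\paragraph{Step 5: conclusion.}
Let $C_2\ge\max\{12,4/c_1\}$ be a large absolute constant. Suppose first that $w\le H/C_2$. Put $v=C_2\eps w/H\le1$ and $\bar T=\lfloor wH/v^2\rfloor\ge H$. Then $\delta\le v/C_2\le c_1v/4$.

Assume that $N\le Jw\bar T/4$. For every $k>H$ and every $g$ as in Step 2, \eqref{eq:gain}, \eqref{eq:weight} and \eqref{eq:Z} give
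\[
\E[D_k(x_\circ)\mid g]\ge\frac J2\cdot\frac14\cdot\frac{c_1v}4\ge\frac{c_1C_2\eps}{768}.
\]
These $k$ carry at least half of the output weight, and these $g$ have probability at least $1/2$. For all other $k$ and $g$, the conditional expectation is nonnegative. This contradicts \eqref{eq:biasbudget} when $C_2$ is large. Hence
\[
N>\frac{Jw\bar T}4\ge\frac{cH^4}{\eps^2w}\ge\frac{cH^4}{\eps^2z\log H}.
\]
If instead $w>H/C_2$, then $N\ge cH^4/(\eps^2w)$ follows from Theorem~\ref{thm:lower}(a), whose proof does not use the present theorem. Finally, $H/z=\min\{H,\sqrt{H\eps/\rho}\}$, and Theorem~\ref{thm:lower}(a) supplies the additive $1$.\qed

\subsection{Proofs of Lemma~\ref{lem:damped} and Theorem~\ref{thm:damped}}

\begin{proof}[Proof of Lemma~\ref{lem:damped}]
All iterates have entries in $[0,H]$. Let $E_{k,t}(x)=\gamma[V_k(s'_{k,t}(x))-PV_k(x)]$. These are martingale differences bounded by $H$, and
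\[
Q_{k+1}=(1-\lambda)Q_k+\lambda\gT Q_k+\alpha\sum_tE_{k,t}.
\]

\emph{Step 1: the variance of the noise.}
Let $k_0=\lceil K/2\rceil$, so that $h_k\le1$ for $k\ge k_0$. Apply Proposition~\ref{prop:mgf} at the admissible temperature $\tau_0=1/(\zeta\sqrt H)$, together with Markov's inequality and \eqref{eq:softgap}. With probability at least $1-2|\gS||\gA|Ke^{-\zeta}$, for all $k_0\le k\le K$,
\[
\|Q_k-Q^\star\|_\infty\le H\tau_0\log|\gA|+\frac{4\alpha H^2}{\tau_0}+\frac{\tau_0\zeta}2+1\le3\sqrt H .
\]
Gradualness gives $\Var_{s'\sim P(\cdot|s,a)}[V^\star(s')]\le\E(V^\star(s')-V^\star(s))^2\le\ell H$. On the event above, each $E_{k,t}(x)$ with $k\ge k_0$ thus has conditional variance at most $2\ell H+18H\le20\ell H$.

\emph{Step 2: the linearized noise varies little across actions.}
Let $\pi=\pi_\tau$, take $M$ from \eqref{eq:M}, and set $B=(1-\lambda)I+\lambda M$. Define
\[
\xi_{k_0}=0,\qquad \xi_{k+1}=B\xi_k+\alpha\sum_tE_{k,t}.
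\]
Then $\E\xi_k=0$ and $\|\xi_k\|_\infty\le H^2$. Consider
\[
f_k=(I-M)\xi_k=\alpha\sum_{j=k_0}^{k-1}\sum_t(I-M)B^{k-1-j}E_{j,t}.
\]
For fixed $k$ and $x$, the entry $f_k(x)$ is a martingale sum with increments at most $2\alpha H$. By Lemma~\ref{lem:residual} and Minkowski's inequality, on the event of Step 1 its predictable variation is at most
\[
\alpha^2T\cdot20\ell H\sum_{j=0}^{K-1}\frac C{1+\lambda j}\le C\alpha\ell H\zeta .
\]
This is the only place where $\lambda\le1/2$ is used. By Lemma~\ref{lem:freedman}, there is an event $\mathcal E$ of probability at least $1-4|\gS||\gA|Ke^{-\zeta}$ on which $\|f_k\|_\infty\le C\zeta\sqrt{\alpha\ell H}$ for all $k_0\le k\le K$. The constant does not depend on $\pi$.

The table $\xi_k=(I-M)^{-1}f_k$ is the Q-function of $\pi$ under the reward $f_k$. This reward takes values in an interval of length $2\|f_k\|_\infty$. Hence, on $\mathcal E$, gradualness and the definition of $\tau$ give
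\begin{equation}\label{eq:osc}
|\xi_k(s,a)-\xi_k(s,a')|\le(2+4\ell)\|f_k\|_\infty\le\tau\qquad\text{for all }s,a,a'.
\end{equation}

\emph{Step 3: the entropy bonus absorbs the maximization bias.}
Write $\bar\xi_k(s)=\sum_a\pi(a|s)\xi_k(s,a)$. On $\mathcal E$, \eqref{eq:osc} gives
\[
\xi_k(s,a)-\bar\xi_k(s)\le\tau(1-\pi(a|s))\le\tau\log\frac1{\pi(a|s)}=V_\tau(s)-Q_\tau(s,a).
\]
Thus $\max_a(Q_\tau+\xi_k)(s,a)\le V_\tau(s)+\bar\xi_k(s)$, and so $\gT(Q_\tau+\xi_k)\le Q_\tau+M\xi_k$. The operator $\gT$ is monotone, and adding a constant to its argument adds $\gamma$ times that constant to its value. Induction from $Q_{k_0}\le H$ shows that, on $\mathcal E$,
\[
Q_k\le Q_\tau+\xi_k+h_{k-k_0}\qquad(k_0\le k\le K).
\]
Outside $\mathcal E$, we still have $Q_K-Q_\tau-\xi_K\le2H^2$. Also $2H^2\,\Prob(\mathcal E^c)\le1/N\le\alpha$. Taking expectations gives $\E Q_K\le Q_\tau+2He^{-\alpha N/(2H)}+\alpha$. Combining this with \eqref{eq:negpart} proves the lemma.
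\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:damped}]
If $\ell^3\eps/\rho\ge H$, the claim follows from Theorem~\ref{thm:upper}. Otherwise, normalize as in Section~\ref{app:upper}, which does not change the kernel. For a large absolute constant $C_3$, choose
\[
n=\Big\lceil C_3\,\iota^4\,\frac{H^2}{(\eps')^2}\Big(1+\frac{\ell^3\eps}\rho\Big)\Big\rceil .
\]
Then $\zeta=O(\iota+\log C_3)$, and the conditions of Lemma~\ref{lem:damped} hold. At the temperature of that lemma, Lemma~\ref{lem:smooth} gives
\[
\E[Q_\tau(x)-Q^\star(x)]\le\frac{C\zeta^{7/2}\ell^3H^2}{n\rho'}\le\frac{\eps'}3 .
\]
The other two terms in Lemma~\ref{lem:damped} are each at most $\eps'/3$, by the choices of $n$ and $K$. As before, $KT=O(\iota Hn)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).}
Keep only the states $0$ and $\bot$ of the instance in Section~\ref{app:hard}. Let $p$ be either $1/H$ or $(1+\kappa)/H$, where $\kappa=200\eps/H\le1$. Both kernels are $2$-gradual. Put $\tilde r=\max_ar(0,a)-\max_ar(\bot,a)$. By symmetry, $\tilde r\ge1/2$ with probability $1/2$.

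We have $V^\star(0)=V^\star(\bot)+\tilde r/(1-\gamma+\gamma p)$, and $V^\star(0)-Q^\star(0,1)$ does not depend on $p$. When $\tilde r\ge1/2$, the two values of $Q^\star(0,1)$ therefore differ by at least $\kappa H/24$. The Kullback--Leibler divergence between the two sample laws is at most $4N\kappa^2/H$. If $N\le H/(8\kappa^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. The two expected errors then sum to at least $\kappa H/96>2\eps$. Hence $N>H/(8\kappa^2)=cH^3/\eps^2$.

\medskip\noindent\emph{Part (b).}
Use the instance and Step 1 of Section~\ref{app:hard}. For large $H$, \eqref{eq:Gamma} implies $\lambda K\ge H$. Condition on a $g$ with $|g(x)|\le1$ for all $x\in\mathcal X_0$. Let $U_k=V_k'(0)-V^\star(\bot)$. Then $U_k\in[0,H]$ and $\E U_k\ge U(0)\ge H/8$. The difference $Z_k=D_k(0,1)-D_k(0,2)$ satisfies
\[
Z_0=0,\qquad Z_k=(1-\lambda)Z_{k-1}+\lambda\gamma\big(\hat p_k(0,2)-\hat p_k(0,1)\big)U_{k-1}.
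\]
Expand $Z_k$ as a martingale sum with one increment per inner iteration. If $\lambda k\ge1$, then $\E Z_k^2\ge c\alpha H$. The predictable variation is at most $C\alpha H$, and the fourth moments of the increments sum to at most $C(\alpha H)^3$. Lemma~\ref{lem:moment} gives $\E|Z_k|\ge c_2u$, where $u=\min\{1,\sqrt{\alpha H}\}$ and $c_2$ is an absolute constant.

Suppose further that $|r(0,1)-r(0,2)|\le c_2u/4$. Let $e_k=\E D_k(0,1)=\E D_k(0,2)\ge0$. For $\lambda k\ge1$,
\[
\E V_k'(0)-V^\star(0)\ge e_k+\tfrac12\E|Z_k|-c_2u/4\ge e_k+c_2u/4 .
\]
Consequently,
\[
e_{k+1}=(1-\lambda)e_k+\lambda\beta\big(\E V_k'(0)-V^\star(0)\big)\ge(1-2\lambda/H)e_k+c\lambda u .
\]
Since $\lambda K\ge H$, we get $e_K\ge cHu$.

The conditions imposed on $g$ hold with probability at least $c\min\{1,u/\rho\}$. Thus \eqref{eq:biasbudget} gives $Hu\min\{1,u/\rho\}\le C\eps$. For large $H$ this forces $u<1$ and
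\[
\alpha H=u^2\le C\max\{\eps^2/H^2,\ \rho\eps/H\}.
\]
Therefore $KT=\lambda K/\alpha\ge H/\alpha\ge cH^3\eps^{-2}\min\{H,\eps/\rho\}$. Part (a) supplies the additive $1$.\qed

\section{Technical Lemmas}

The first lemma is the linear case of the asymptotic regularity bound of \citet{baillon1996}.

\begin{lem}[Residual of a Damped Iteration]\label{lem:residual}
Suppose $\|M\|_{\infty\to\infty}\le1$ and $0<\lambda\le1/2$, and let $B=(1-\lambda)I+\lambda M$. Then $\|(I-M)B^j\|_{\infty\to\infty}\le\min\{2,\,C/\sqrt{1+\lambda j}\}$ for all $j\ge0$.
\end{lem}

\begin{proof}
Let $q$ be the probability mass function of $\mathrm{Bin}(j,\lambda)$. Then $(I-M)B^j=\sum_i(q(i)-q(i-1))M^i$. Since $q$ is unimodal, the norm is at most $2\max_iq(i)\le2$. Fourier inversion gives
\[
\max_iq(i)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-j\lambda(1-\lambda)(1-\cos t)}\,dt\le\frac C{\sqrt{1+\lambda j}}.\qedhere
\]
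\end{proof}

In the next two lemmas, $Z=\sum_iX_i$ is a finite sum of bounded martingale differences. Its predictable variation is $W=\sum_i\E[X_i^2\mid\mathcal F_{i-1}]$.

\begin{lem}[First Absolute Moment]\label{lem:moment}
If $\E Z^2>0$, then
\[
\E|Z|\ge\frac{c\,(\E Z^2)^{3/2}}{\big(\E W^2+\sum_i\E X_i^4\big)^{1/2}}.
\]
\end{lem}

\begin{proof}
H\"older's inequality gives $\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$. The martingale form of Rosenthal's inequality \citep{burkholder1973} states that $\E Z^4\le C(\E W^2+\sum_i\E X_i^4)$.
\end{proof}

\begin{lem}[Freedman's Inequality; \citealp{freedman1975}]\label{lem:freedman}
If $|X_i|\le R$ for all $i$, then for all $\sigma,\zeta>0$,
\[
\Prob\Big(|Z|\ge\sigma\sqrt{2\zeta}+\tfrac23R\zeta\ \text{ and }\ W\le\sigma^2\Big)\le2e^{-\zeta}.
\]
\end{lem}

\end{document}
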